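\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eff}{\mathrm{eff}}

\title{Non-geometric Wormholes in the SYK Model\\ to All Orders from Light Fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berkooz, Brukner, Narovlansky and Raz proposed that the correlations between
traces in the SYK model, and a single realization of it, are described to any
given precision by an averaged model with light fields and fluctuating
couplings. We prove this for $O(N)$ singlet observables of the Gaussian model
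with even $p\ge4$. For multi-trace correlators the effective Hamiltonian is
explicit: it is the SYK Hamiltonian plus a non-Hermitian $p$-body term on $r$
of the fermions. We measure errors relative to the averaged partition
functions. At fixed $p$ and for a fixed number of traces, every power-law
precision is reached with $r$ independent of $N$, for times and inverse
temperatures up to $N^{(p-2)/4-\eta}$. At every fixed temperature, a small
fraction of the fermions gives an error $e^{-cN}$. The all-orders statement
also holds in the double scaled limit. A second construction reproduces a
typical fixed realization to all orders. Finally, among models polynomial in
random operators that match all singlet moments through a given order, fields
of length one are necessary from the fourth order on, their number must grow
linearly with the order, and Hermiticity is impossible from the second order
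on unless there are at least $N$ of them.
\end{abstract}

\section{Introduction}

The Sachdev-Ye-Kitaev (SYK) model \cite{SY,Kitaev,MS} acquires its
gravitational description after an average over random couplings. When several
traces are averaged together the result does not factorize. One part of the
connected correlator is exponentially small in the number $N$ of fermions and
is attributed to spacetime wormholes \cite{SSS}. At early times a much larger
part is present, suppressed only by powers of $N$.

Berkooz, Brukner, Narovlansky and Raz \cite{BBNR} computed the first terms of
this part and called them non-geometric wormholes. They traced them to the
$O(N)$ invariant polynomials of the couplings, or \emph{fluctuation
parameters}. They then proposed that, to any prescribed precision,
\begin{equation}\label{eq:proposal}
 \av{\prod_{a=1}^n\tr e^{-\beta_aH}}\;\approx\;
 \int dP(\alpha)\prod_{a=1}^n\av{\tr e^{-\beta_aH_\eff(\alpha)}} .
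\end{equation}
Here $H_\eff$ is the SYK Hamiltonian deformed by products of random operators
whose lengths add up to $p$. In the bulk these operators would be light fields.
Each trace on the right is averaged separately, and the traces share only
finitely many numbers $\alpha$, as in the theory of baby universes
\cite{Coleman,MM}. A single realization should similarly be equivalent to an
averaged theory with a suitable deformation.

In \cite{BBNR} this was carried out at leading order for the quadratic and
cubic invariants, with $H_\eff=h_2H+h_3\chi\,{:}O^2{:}$. The operator $O$ has
length $p/2$, and $\chi$ is a cube root of unity summed over in each trace.
Three questions were left open. Can the unwanted terms produced by such
deformations be cancelled at all orders? Which of the ever lighter fields
suggested by the higher invariants are needed? And can the loss of Hermiticity
caused by $\chi$ be avoided?

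We answer these questions for singlet observables. The cancellation can be
achieved at all orders, with a Gaussian measure $P$ and couplings given by the
roots of one explicit polynomial. The lightest fields, of length one, are
sufficient, and they are already necessary at the fourth order. Hermiticity
cannot be kept. Our error bounds hold at finite $N$ and use no saddle point, so
they cover every fixed temperature and extend to exponential precision.

Throughout, ``dual'' refers to the averaged boundary theory on the right of
\eqref{eq:proposal}. We do not construct a bulk geometry.

\subsection{The model, and what is known}

Let $N$ and $p\ge4$ be even, and let $\{\psi_i,\psi_j\}=2\delta_{ij}$ for
$i,j\in[N]=\{1,\dots,N\}$. For $I=\{i_1<\dots<i_p\}$ put
$\Psi_I=i^{p/2}\psi_{i_1}\cdots\psi_{i_p}$, and set
\begin{equation}
 H(J)=\sigma\sum_{|I|=p}J_I\Psi_I,\qquad
 \sigma^2=\cJ^2\epsilon,\qquad \epsilon=\binom Np^{-1}.
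\end{equation}
In the SYK model the $J_I$ are independent standard real Gaussians. We also use
$H(T)$ for complex couplings $T$, which we regard as antisymmetric tensors.
The trace $\tr$ is normalized by $\tr1=1$, and $\Tr$ is the ordinary trace. We
write $Z_J(\beta)=\tr e^{-\beta H(J)}$ and $\cZ(\beta)=\av{Z_J(\beta)}_J$. At
fixed $p$ we take $\cJ^2=N$, which makes the energy extensive. In the double
scaled limit, $p^2/N\to\lambda\in(0,\infty)$, we take $\cJ=1$.

Global fluctuations of the spectrum were studied before \cite{BBNR} in
\cite{AB,JV}, and a central limit theorem for linear statistics was proved in
\cite{FTW}. The limiting free energy was obtained at high temperature in
\cite{GPSZ} and at all temperatures in \cite{He}. A central limit theorem for
the partition function at high temperature is in \cite{KNNS}. Concentration of
the free energy down to polynomially low temperatures was proved in \cite{ACKK},
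using a bound on $\sum_I\av{\Psi_I}^2$ that originates in \cite{HO}. Our
lemma~\ref{lem:chain} is a version of that bound for many insertions at
arbitrary times.

Single realizations at fixed temperature are the subject of the algorithms of
\cite{Zlokapa,SZ}, and of a diagrammatic expansion due to Swingle
\cite{Swingle}, which is supported by numerics. Half-wormholes \cite{SSSY}
give another approach to fixed couplings, and Mukhametzhanov \cite{Mukh}
related them to an average over imaginary couplings. We use that device too.
Expansions of functions of Gaussian tensors in orthogonal invariants are
developed in \cite{KMW}. To our knowledge, the proposal \eqref{eq:proposal}
has not been carried beyond the cubic invariant.

\section{Setup and Main Results}\label{sec:results}

We first specify the observables. A \emph{boundary} is a function of the form
\begin{equation}\label{eq:boundary}
 F(J)=\av{\tr\left[e^{-z_1H(J)}A_1\cdots e^{-z_sH(J)}A_s\right]}_A,
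 \qquad \re z_j\ge0,\quad \|A_j\|\le1 .
\end{equation}
The joint law of the operators $A_j$ is independent of $J$ and invariant under
$O(N)$ rotations of the fermions, so $F$ is $O(N)$ invariant. Its
\emph{inverse temperature} is $\beta=\sum_j\re z_j$ and its \emph{length} is
$\sum_j|z_j|$. Examples are $Z_J(\beta+it)$ and the rotation-averaged thermal
correlators of fermion strings, in real or imaginary time and in any ordering.
Each boundary contains its own average over the $A_j$.

Fix an order $k\ge2$. We assume throughout that
\begin{equation}\label{eq:range}
 p(k+1)\le N/4 .
\end{equation}
For $n$ boundaries of length at most $L$, the small parameter is
\begin{equation}\label{eq:delta}
 \delta_n=\frac{4n^2B(k+1)}{k+1},\qquad
 B(m)=\cJ^2L^2\left(\frac{9pm}{N}\log\frac{eN}{pm}\right)^{p/2}.
\end{equation}

\medskip
\noindent{\it Multi-trace correlators:} Put $r=pk$ and define complex weights
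$x_1,\dots,x_r$ by
\begin{equation}\label{eq:weights}
 \prod_{i=1}^r(1+x_iu)=(1+u)^Ne^{-Nu}+O(u^{r+1}).
\end{equation}
With $x_I=\prod_{i\in I}x_i$, the effective Hamiltonian is
\begin{equation}\label{eq:Heff}
 H_\eff(\alpha)=H(J')+V,\qquad
 V=\sigma\sum_{I\subset[r],\,|I|=p}\sqrt{x_I}\,(\alpha_I+i\chi_I)\,\Psi_I .
\end{equation}
All the $J'_I,\alpha_I,\chi_I$ are independent standard real Gaussians, and
either square root may be used. We denote by $F^\eff(\alpha)$ the function $F$
evaluated on the couplings of $H_\eff(\alpha)$ and averaged over $J'$ and
$\chi$. By $O(N)$ invariance we may replace $\psi_1,\dots,\psi_r$ in $V$ by a
random orthonormal frame of fermions, drawn anew for each boundary. Thus $V$ is
a polynomial in $r$ random operators of length one.

\begin{theorem}\label{thm:multi}
Let $F_1,\dots,F_n$ be boundaries of length at most $L$, with inverse
temperatures $\beta_1,\dots,\beta_n$. If $\delta_n\le1$, then
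\begin{equation}\label{eq:main}
 \left|\av{\prod_{a=1}^nF_a(J)}_{J}-\av{\prod_{a=1}^nF_a^\eff(\alpha)}_{\alpha}\right|
 \le\delta_n^{\,k+1}\prod_{a=1}^n\cZ(\beta_a).
\end{equation}
If instead the $F_a$ are $O(N)$ invariant polynomials whose degrees add up to
at most $2k+1$, the two averages are equal. The size of the deformation obeys
$\av{\tr V^\dagger V}\le2\cJ^2(16r/N)^{p/2}$.
\end{theorem}

For fixed $n$, the formula \eqref{eq:delta} gives three consequences.
\begin{enumerate}
\item At fixed $p$ and $k$ we have $\delta_n=O(L^2N^{1-p/2}\log^{p/2}N)$. If
 $L\le N^{(p-2)/4-\eta}$ with $\eta>0$, every inverse power of $N$ is reached
 with $r$ independent of $N$. For $p\ge8$ this range includes the Schwarzian
 regime $\beta\sim N$.
\item At fixed $p$ and $L$, take $r\approx\eta N$. Then
 $\delta_n=O(\eta^{p/2-1}\log^{p/2}(1/\eta))$. For every sufficiently small
 $\eta$ the relative error is at most $e^{-cN}$, with $c>0$ independent of
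 $N$.
\item In the double scaled limit, at fixed $k$, we have
 $\delta_n=L^2\epsilon^{1/2-o(1)}$. Every power of $\epsilon$ is reached for
 $L\le\epsilon^{-1/4+\eta}$, a scale of the form $e^{c\sqrt N\log N}$.
\end{enumerate}

\noindent{\it A fixed realization:} Theorem~\ref{thm:multi} does not assign a
value of $\alpha$ to a given $J$. For that we use a second deformation, in
which the cube roots of unity of \cite{BBNR} become continuous phases.

\begin{theorem}\label{thm:single}
For each $J$ there are a number $R\ge0$ and a probability density $w$ for
phases $\chi_I\in U(1)$, $I\subset[pk/2]$, with the following properties. Both
depend on $J$ only through its $O(N)$ invariant polynomials of degree at most
$k$. Let $F^\eff_J$ be the boundary $F$ evaluated on
\begin{equation}\label{eq:Hsingle}
 H(J')+V,\qquad V=\sigma R\sum_{I\subset[pk/2],\,|I|=p}\chi_I\Psi_I,
\end{equation}
and averaged over Gaussian $J'$ and over $\chi$ with density $w$. For every
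boundary of inverse temperature $\beta$ and length at most $L$, with
$\delta_2\le1$,
\begin{equation}\label{eq:single}
 \av{|F(J)-F^\eff_J|^2}_J\le\delta_2^{\,k+1}\,\cZ(\beta)^2 .
\end{equation}
Moreover $\av{\tr V^\dagger V}_J\le\cJ^2(11k^3)^p\sqrt\epsilon$.
\end{theorem}

The same $R$ and $w$ serve for all observables and temperatures. The last
bound shows that $V$ is small at every fixed order, in both scalings. It does
not show this when $pk$ is proportional to $N$.

\medskip
\noindent{\it What cannot be avoided:} We compare \eqref{eq:Heff} with general
models of the proposed type. A \emph{field model} consists of a random
parameter $\alpha$ and, for each $\alpha$, a random coupling tensor
\begin{equation}\label{eq:field}
 T=\sum c_{a_1\dots a_s}\;g_{a_1}\wedge\dots\wedge g_{a_s}.
\end{equation}
The sum is finite and the lengths of the fields $g_a$ in each term add up to
$p$. The fields of length at least two are independent standard Gaussian
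antisymmetric tensors, in any number. There are also $r$ fields of length one,
which are vectors in $\mathbb R^N$. These vectors and the complex coefficients
$c$ may have any joint law, depending on $\alpha$ and $N$, but independent of
the Gaussian tensors. We assume that $T$ has finite moments of all orders. The
wedge product is our version of normal ordering: it discards terms in which a
fermion is repeated. The model is \emph{Hermitian} if the $c$ are real.

For a polynomial $f$, let $f^\eff(\alpha)$ be the average of $f(T)$ at given
$\alpha$. We call the model \emph{exact at order $k$} if
$\av{\prod_af_a^\eff}_\alpha=\av{\prod_af_a(J)}_J$ for all $O(N)$ invariant
polynomials whose degrees add up to at most $2k$. These are moments of ordinary
correlators. Indeed, taking graded commutators of $H(T)$ with the $p$ fermions
of $I$ leaves a fixed nonzero multiple of $T_I$. So every invariant polynomial
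is a linear combination of rotation-averaged single traces of Hamiltonians and
fermions. By theorem~\ref{thm:multi}, the field model \eqref{eq:Heff} is exact
at order $k$, with $r=pk$.

\begin{theorem}\label{thm:nogo}
\textup{(a)} A field model that is exact at order $k$ has
$r\ge\lfloor k/4\rfloor$ fields of length one, however many heavier fields it
has.

\textup{(b)} A Hermitian field model that is exact at order $2$ has $r\ge N$.
\end{theorem}

With $r=N$ one can take $T=\alpha=J$, so the bound in (b) is attained by the
original model.

\subsection{Plan of the paper}

In section~\ref{sec:match} we show that \eqref{eq:Heff} reproduces all terms
with at most $k$ contractions between boundaries. In section~\ref{sec:tail} we
bound everything else and prove theorem~\ref{thm:multi}.
Sections~\ref{sec:single} and~\ref{sec:nogo} prove theorems~\ref{thm:single}
and~\ref{thm:nogo}. Section~\ref{sec:disc} lists what remains open.

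\section{Multi-Trace Correlators from Light Fermions}\label{sec:match}

Write $\partial_I=\partial/\partial J_I$. By Duhamel's formula,
$\partial_{I_1}\cdots\partial_{I_m}F(J)$ is $(-\sigma)^m$ times an integral
over $m$ points of the time contour formed by the segments $z_1,\dots,z_s$. The
integrand is \eqref{eq:boundary} with $\Psi_{I_1},\dots,\Psi_{I_m}$ inserted at
these points, and the measure has total variation at most $L^m$. H\"older's
inequality for traces gives, for real $J$,
\begin{equation}\label{eq:entry}
 |\partial_{I_1}\cdots\partial_{I_m}F(J)|\le(\sigma L)^mZ_J(\beta).
\end{equation}
Hence the Taylor series of $\bar F(T)=\av{F(J+T)}_J$ is dominated by
$\cZ(\beta)\exp(\sigma L\sum_I|T_I|)$, and it may be averaged term by term
over Gaussian or bounded complex $T$.

For $y\in\mathbb C^N$ put $y_I=\prod_{i\in I}y_i$, and define
\begin{equation}\label{eq:Pm}
 D_y=\sum_{a<b}\sum_{|I|=p}y_I\,
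 \frac{\partial}{\partial T^a_I}\frac{\partial}{\partial T^b_I},\qquad
 P_m(y)=D_y^{\,m}\prod_{a=1}^n\bar F_a(T^a)\Big|_{T=0}.
\end{equation}
Thus $P_m/m!$ is the sum of the terms with $m$ contractions between different
boundaries. The contractions inside each boundary are already summed exactly.

In the effective model boundary $a$ sees the shift
$T_I^a=\sqrt{x_I}(\alpha_I+i\chi_I^a)$, where we set $x_i=0$ for $i>r$. These
shifts satisfy $\av{T^a_IT^b_K}=x_I\delta_{IK}(1-\delta_{ab})$. The imaginary
part removes the self-contractions, and Wick's theorem gives
\begin{equation}\label{eq:effseries}
 \av{\prod_aF_a^\eff}_\alpha=\sum_{m\ge0}\frac{P_m(x)}{m!}.
\end{equation}

For the SYK model take independent copies $J,J^1,\dots,J^n$ of the couplings,
and let
\begin{equation}
 \varphi(u)=\av{\prod_aF_a\big(\sqrt u\,J+\sqrt{1-u}\,J^a\big)},
 \qquad 0\le u\le1 .
\end{equation}
The correlator we want is $\varphi(1)$. Let $\mathbf 1=(1,\dots,1)$. By
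Gaussian integration by parts, each derivative in $u$ inserts $D_{\mathbf 1}$,
acting on the arguments of the $F_a$ inside the average. In particular
\begin{equation}\label{eq:phi}
 \varphi^{(m)}(0)=P_m(\mathbf 1).
\end{equation}
Equations \eqref{eq:effseries} and \eqref{eq:phi} also hold for polynomial
$F_a$. We must compare $P_m(x)$ with $P_m(\mathbf 1)$.

\subsection{The double trace}

Taking the logarithm of \eqref{eq:weights}, we find
\begin{equation}\label{eq:power}
 \sum_ix_i=0,\qquad\sum_ix_i^\ell=N\quad\text{for }2\le\ell\le r .
\end{equation}
This way of prescribing power sums is classical; it is how the nodes of
Chebyshev's equal-weight quadrature are found.

Consider $F_a=Z_J(\beta_a)$, $a=1,2$. Symmetry and integration by parts give
$\av{\partial_IZ_J}=0$ and
$\av{\partial_I\partial_KZ_J}=\delta_{IK}\,\epsilon\beta\cZ'(\beta)$. The
first connected term is therefore
\begin{equation}
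 \frac{P_2(y)}{2}=\frac{\epsilon^2}{2}\,
 \beta_1\cZ'(\beta_1)\,\beta_2\cZ'(\beta_2)\sum_{|I|=p}y_I^2 .
\end{equation}
By Newton's identities the last sum is a polynomial in the power sums of $y$ of
degrees $2,4,\dots,2p$. It equals $1/\epsilon$ both at $y=\mathbf 1$ and at
$y=x$. The light fermions thus produce the leading correlator of \cite{BBNR}
with no rescaling of $H$.

\subsection{Any number of traces and contractions}

\begin{lemma}\label{lem:match}
If the $F_a$ are boundaries or invariant polynomials, then
$P_m(x)=P_m(\mathbf 1)$ for $m\le k$.
\end{lemma}

\begin{proof}
Expand $D_y^{\,m}$. A term is labelled by pairs $a_j<b_j$ and sets $I_j$, for
$j=1,\dots,m$. It equals $y_{I_1}\cdots y_{I_m}$ times a product of
derivatives of the $\bar F_a$ at the origin.

A permutation of the sites permutes the couplings up to signs and preserves
each $\bar F_a$. Every $I_j$ occurs in two derivatives, so the signs cancel.
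Hence $P_m$ is a symmetric polynomial in $y$, homogeneous of degree $pm$.

Suppose that a site $i$ lies in exactly one of the sets, say $I_j$. Then the
derivative acting on $\bar F_{a_j}$ is odd under $\psi_i\to-\psi_i$, and it
vanishes at the origin. So no monomial of $P_m$ has an exponent equal to one.

It follows that $P_m$ is a linear combination of the sums
$\sum y_{i_1}^{\ell_1}\cdots y_{i_v}^{\ell_v}$ over distinct $i_1,\dots,i_v$,
with all $\ell_j\ge2$ and $\sum_j\ell_j=pm$. Remove the condition that the
indices be distinct by inclusion and exclusion. This only adds exponents
together, so each such sum is a polynomial in the power sums of degrees
$2,\dots,pm$. Since $pm\le r$, these agree at $x$ and $\mathbf 1$ by
\eqref{eq:power}.
\end{proof}

For polynomials of total degree at most $2k+1$ we have $P_m=0$ and
$\varphi^{(m)}\equiv0$ when $m>k$. This proves the exact statement in
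theorem~\ref{thm:multi}.

\subsection{The size of the weights}

The first power sum does not enter lemma~\ref{lem:match}. We set it to zero in
order to have weights of order $\sqrt N$ rather than $N$.

\begin{lemma}\label{lem:roots}
The weights satisfy $|x_i|\le4\sqrt{N/r}$.
\end{lemma}

\begin{proof}
Let $f(u)=(1+u)^Ne^{-Nu}$ and $u_0=\sqrt{r/N}\le1/2$. For $|u|\le1/2$ we have
$|\log f(u)|\le N|u|^2$. By Cauchy's estimate the $j$th Taylor coefficient of
$f$ is at most $e^ru_0^{-j}$ in modulus. For $|u|\le u_0/4$ the terms of
degree greater than $r$ therefore add up to at most $(e/4)^r/3$. This is less
than $e^{-r/16}\le|f(u)|$. So the polynomial in \eqref{eq:weights} has no zero
in that disc. Its zeros are the points $-1/x_i$ with $x_i\ne0$.
\end{proof}

Since $\epsilon\binom rp\le(r/N)^p$, we obtain
\begin{equation}\label{eq:l1}
 \sigma^2\sum_I|x_I|\le\cJ^2(16r/N)^{p/2}.
\end{equation}
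The average of $\tr V^\dagger V$ is twice the left side, which proves the last
statement of theorem~\ref{thm:multi}.

\section{Control of the Higher Contractions}\label{sec:tail}

The tail of \eqref{eq:effseries} is small by \eqref{eq:entry} and
\eqref{eq:l1}. The Taylor remainder of $\varphi$ is harder. There
\eqref{eq:entry} gives a factor $\cJ^2L^2$ for each contraction, which is of
order $N$ at a fixed temperature. We show that anticommutation gains almost
$N^{-1/2}$ for each fermion that is contracted between boundaries. The gain
holds for every realization and all times.

\subsection{One fermion exchanged between two copies}

Let $\Phi(X)=\sum_i\psi_iX\psi_i$, and let $\|X\|_2^2=\Tr X^\dagger X$. The
maps $X\mapsto\psi_iX\psi_i$ are commuting self-adjoint involutions for this
norm, so $\|\Phi\|\le N$. On states of small entropy $\Phi$ is much smaller.

\begin{lemma}\label{lem:step}
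If $X\ge0$, $X\ne0$ and $\Tr X\le1$, then
\begin{equation}
 \|\Phi(X)\|_2\le2\|X\|_2\sqrt{N\log\big(3/\|X\|_2^2\big)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be a unit vector. For $S\subset[N]$ let $\psi_S$ be the ordered product
of the fermions in $S$, and $c_S=\langle v|\psi_S|v\rangle$. With $s=|S|$ we
have $\psi_S^\dagger=(-1)^{s(s-1)/2}\psi_S$. Hence $i^sc_S^2$ equals $|c_S|^2$
for even $s$ and $i|c_S|^2$ for odd $s$. On the ordinary tensor product of two
copies, for $t\ge0$,
\begin{equation}
 \langle v\otimes v|\prod_j(1+it\,\psi_j\otimes\psi_j)|v\otimes v\rangle
 =\sum_{|S|\ \rm even}t^{|S|}|c_S|^2+i\sum_{|S|\ \rm odd}t^{|S|}|c_S|^2 .
\end{equation}
Each factor on the left is $\sqrt{1+t^2}$ times a unitary, so
\begin{equation}
 \sum_St^{|S|}|c_S|^2\le\sqrt2\,(1+t^2)^{N/2}.
\end{equation}
For $\Pi=|v\rangle\langle v|$ and any real $\mu$, this gives
\begin{equation}
 \|e^{\mu\Phi/2}\Pi\|_2^2=(\cosh\mu)^N\sum_S(\tanh\mu)^{|S|}|c_S|^2
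 \le\sqrt2\,(\cosh2\mu)^{N/2}\le\sqrt2\,e^{N\mu^2}.
\end{equation}
By the triangle inequality the same bound holds for $X$ in place of $\Pi$.
Average over the sign of $\mu$, and apply Jensen's inequality for the convex
function $y\mapsto\cosh(\mu\sqrt y)$ to the spectral measure of $\Phi^2$ in
the unit vector $X/\|X\|_2$. With $b=\|\Phi(X)\|_2/\|X\|_2$ we get
\begin{equation}
 \tfrac12e^{\mu b}\le\cosh(\mu b)\le\sqrt2\,e^{N\mu^2}/\|X\|_2^2 .
\end{equation}
Choose $\mu=b/2N$ and use $2\sqrt2<3$.
\end{proof}

\subsection{Many fermions at arbitrary times}

\begin{lemma}\label{lem:chain}
Let $1\le q\le N$. For any unit vector $v$ and any operators $W_0,\dots,W_q$ of
norm at most one,
\begin{equation}\label{eq:chain}
 \sum_{i_1,\dots,i_q}
 \big|\langle v|W_q\psi_{i_q}W_{q-1}\cdots W_1\psi_{i_1}W_0|v\rangle\big|^2
 \le\Big(5qN\log\frac{eN}{q}\Big)^{q/2}.
\end{equation}
\end{lemma}

\begin{proof}
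Put $X_0=W_0|v\rangle\langle v|W_0^\dagger$ and
$X_j=N^{-1}W_j\Phi(X_{j-1})W_j^\dagger$. These operators are positive and have
trace at most one. The numbers $y_j=\|X_j\|_2\le1$ do not increase with $j$.
The left side of \eqref{eq:chain} equals
$N^q\langle v|X_q|v\rangle\le N^qy_q$. It remains to show that $y_q\le a^q$,
where $a^2=5(q/N)\log(eN/q)$.

Suppose not. Then $y_j>a^q$ for every $j$. Since $a^{-2}\le N/q$,
lemma~\ref{lem:step} gives
\begin{equation}
 \Big(\frac{y_{j+1}}{y_j}\Big)^2\le\frac4N\Big(\log3+q\log\frac Nq\Big)\le a^2
 \qquad(0\le j<q).
\end{equation}
Multiplying these inequalities gives $y_q\le a^q$, a contradiction.
\end{proof}

The logarithm in \eqref{eq:chain} stays bounded when $q$ is proportional to
$N$. This is the source of the exponential precision at every fixed
temperature.

\subsection{Finite temperature}

Let $\|\nabla^mF\|^2=\sum_{I_1,\dots,I_m}|\partial_{I_1}\cdots\partial_{I_m}F|^2$.

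\begin{lemma}\label{lem:HS}
Let $F$ be a boundary of inverse temperature $\beta$ and length at most $L$,
and let $1\le m\le k+1$. For every real $J$,
\begin{equation}\label{eq:HS}
 \|\nabla^mF(J)\|^2\le B(m)^m\,Z_J(\beta)^2 .
\end{equation}
Moreover $\av{Z_J(\beta)^n}_J\le\cZ(\beta)^ne^{n^2B(1)/2}$.
\end{lemma}

\begin{proof}
By Duhamel's formula and Minkowski's inequality, we may fix the operators $A_j$
and the $m$ insertion points, at the cost of a factor $(\sigma L)^m$ in the
norm. Let $\rho=e^{-\beta H}/\Tr e^{-\beta H}$. The integrand is $Z_J(\beta)$
times
\begin{equation}
 G_{I_1\dots I_m}(\theta)=\Tr\big[\rho^{\theta_1}U_1Y_1\cdots\rho^{\theta_d}U_dY_d\big],
 \qquad\theta_j\ge0,\quad\sum_j\theta_j=1 .
\end{equation}
Here the $U_j$ are unitary, and the $Y_j$ are the $A$'s and the $\Psi$'s in
their order along the contour. If $\beta=0$, any such $\theta$ will do.

Regard $G$ as an entire function of $\theta$ with values in $\ell^2$. Let
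$\Lambda(\theta)$ be the supremum of $\|G(\theta+i\xi)\|$ over real $\xi$. It
is bounded on the simplex, because $\rho^{i\xi_j}$ is unitary. By the three
lines theorem $\Lambda$ is log-convex there, so it is bounded by its values at
the vertices. At a vertex one power of $\rho$ is $\rho$ times a unitary, and
the others are unitary. Move $\rho$ to the front of the trace, decompose it
into pure states, and apply lemma~\ref{lem:chain} with $q=pm$. Each
$(I_1,\dots,I_m)$ occurs $p!^m$ times in \eqref{eq:chain}, so
\begin{equation}
 \|G(\theta)\|^2\le
 \bigg[\frac{N^p}{p!}\Big(\frac{5pm}{N}\log\frac{eN}{pm}\Big)^{p/2}\bigg]^m .
\end{equation}
Since $p\le N/4$, we have $\epsilon N^p/p!\le(4/3)^p$. As $5(4/3)^2<9$, this
proves \eqref{eq:HS}.

The case $m=1$, $F=Z_J(\beta)$, says that $\log Z_J(\beta)$ is Lipschitz in $J$
with constant $B(1)^{1/2}$. Gaussian concentration \cite[Theorem 5.5]{BLM}
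states that $\av{e^{nf}}\le e^{n\av f+n^2K^2/2}$ for a $K$-Lipschitz function
$f$. Together with $\av{\log Z_J}\le\log\cZ$, this gives the second claim.
\end{proof}

\subsection{The remainder}

We now prove \eqref{eq:main}. Put $m=k+1$. On the range \eqref{eq:range} we
have $\log(eN/pm)>2\ge p/(p-2)$, so $B(j)/j$ increases for $1\le j\le m$. In
particular $n^2B(1)\le\delta_n/4\le1/4$.

The derivative $\varphi^{(m)}(u)$ is the average of a sum of $\binom n2^m$
terms. Each is a complete contraction of tensors $\nabla^{m_a}F_a$, with
$m_a\le m$ and $\sum_am_a=2m$, in which no tensor is contracted with itself.
Merge the tensors two at a time, over all their shared indices. The
Cauchy--Schwarz inequality then bounds the term by
\begin{equation}
 \prod_a\|\nabla^{m_a}F_a\|\le B(m)^m\prod_aZ(\beta_a),
\end{equation}
where each $Z$ is evaluated on the couplings of its own boundary. These are
standard Gaussians for every $u$. By H\"older's inequality and
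lemma~\ref{lem:HS}, the average of the last product is at most
$e^{1/8}\prod_a\cZ(\beta_a)$. Taylor's theorem and $m!\ge(m/e)^m$ give
\begin{equation}\label{eq:rem1}
 \Big|\varphi(1)-\sum_{j\le k}\frac{P_j(\mathbf 1)}{j!}\Big|
 \le e^{1/8}\Big(\frac{e\delta_n}{8}\Big)^m\prod_a\cZ(\beta_a).
\end{equation}

For the effective model, \eqref{eq:l1} gives $\sigma^2L^2\sum_I|x_I|\le B(m)$.
With \eqref{eq:entry} we get
$|P_j(x)|\le(n^2B(m)/2)^j\prod_a\cZ(\beta_a)$ for all $j$. Hence
\begin{equation}\label{eq:rem2}
 \sum_{j\ge m}\frac{|P_j(x)|}{j!}
 \le\sum_{j\ge m}\Big(\frac{e\delta_n}{8}\Big)^j\prod_a\cZ(\beta_a).
\end{equation}
The terms with $j\le k$ agree by lemma~\ref{lem:match}. The sum of
\eqref{eq:rem1} and \eqref{eq:rem2} is at most
$3(e/8)^m\delta_n^m\prod_a\cZ(\beta_a)$, and $3(e/8)^m<1$. This completes the
proof of theorem~\ref{thm:multi}.

\section{The Dual of a Fixed Realization}\label{sec:single}

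\subsection{The fluctuation parameters}

Let $\nu=(\nu_I)$ be a multi-index, that is, a multiset of $|\nu|$ index sets.
Write $\He_\nu(J)=\prod_I\He_{\nu_I}(J_I)$ for the corresponding product of
monic Hermite polynomials, and $f_\nu=\av{\partial^\nu F}_J$. The same
coefficients appear in the two expansions
\begin{equation}\label{eq:two}
 F(J)=\sum_\nu\frac{f_\nu}{\nu!}\He_\nu(J),\qquad
 \bar F(T)=\sum_\nu\frac{f_\nu}{\nu!}\,T^\nu ,
\end{equation}
the first of which converges in $L^2$. Let $F_{\le k}$ be its part with
$|\nu|\le k$, and put $m=k+1$. In $\av{\|\nabla^mF\|^2}$ the squared norm of
the Hermite component of degree $j$ has weight $j(j-1)\cdots(j-m+1)$, which is
at least $m!$ for $j\ge m$. Lemma~\ref{lem:HS} therefore gives
\begin{equation}\label{eq:trunc}
 \av{|F-F_{\le k}|^2}_J\le\frac{B(m)^m}{m!}\,e^{2B(1)}\cZ(\beta)^2
 \le\delta_2^{\,m}\cZ(\beta)^2 .
\end{equation}
We will choose $R$ and $w$ so that $F^\eff_J=F_{\le k}(J)$ exactly.

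Call $\nu$ \emph{even} if each site lies in an even number of its sets, counted
with multiplicity. By the symmetries $\psi_i\to-\psi_i$, we have $f_\nu=0$
unless $\nu$ is even. An even $\nu$ involves $v\le p|\nu|/2$ sites. Relabel
them as $1,\dots,v$, keeping their order, and call the result the \emph{shape}
of $\nu$. This relabelling introduces no signs, so $f_\nu$ depends only on the
shape. Let $\mathcal S_j$ be the set of shapes with $j$ sets. For
$\gamma\in\mathcal S_j$ define
\begin{equation}
 s_\gamma(J)=\int_{O(N)}dO\sum_{\nu\text{ of shape }\gamma}\He_\nu(OJ).
\end{equation}
This is a real invariant polynomial of degree at most $j$, and it does not
depend on $F$. Projection on a Hermite degree commutes with rotations, so
$F_{\le k}$ is invariant. Averaging it over $O(N)$ gives
\begin{equation}\label{eq:shapes}
 F_{\le k}(J)=f_0+\sum_{j=1}^k\sum_{\gamma\in\mathcal S_j}
 \frac{f_\gamma}{\gamma!}\,s_\gamma(J).
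\end{equation}

\subsection{The effective Hamiltonian}

All the shapes in \eqref{eq:shapes} live on the first $pk/2$ sites. Set
\begin{equation}
 R=3\max_{1\le j\le k}\Big(\sum_{\gamma\in\mathcal S_j}|s_\gamma|\Big)^{1/j},
 \qquad
 w(\chi)=1+2\re\sum_{j=1}^kR^{-j}\sum_{\gamma\in\mathcal S_j}
 s_\gamma\,\overline{\chi^{\gamma}},
\end{equation}
with $w=1$ if $R=0$. Then $w\ge1-2\sum_{j\ge1}3^{-j}=0$, and $w$ has integral
one for the uniform measure on the phases. Let $T_I=R\chi_I$ for
$I\subset[pk/2]$, and $T_I=0$ otherwise. By orthogonality of characters,$\av{T^\nu}_w=s_\nu$ if $\nu$ is one of the shapes in \eqref{eq:shapes}, and
$\av{T^\nu}_w=0$ for every other $\nu\ne0$. Comparing \eqref{eq:two} with
\eqref{eq:shapes}, we find
\begin{equation}
 F_J^\eff=\av{\bar F(T)}_w=F_{\le k}(J).
\end{equation}
With \eqref{eq:trunc} this proves \eqref{eq:single}.

It remains to estimate $R$. The set $\mathcal S_1$ is empty. For $j\ge2$ we
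have $|\mathcal S_j|\le\binom{pj/2}{p}^j\le(ej/2)^{pj}$. A shape on $v$ sites
comes from $\binom Nv$ multi-indices, and averaging over $O(N)$ does not
increase the $L^2$ norm. Hence
\begin{equation}
 \av{s_\gamma^2}_J\le\gamma!\binom Nv\le j^j\Big(\frac{2eN}{pj}\Big)^{pj/2}.
\end{equation}
Using Jensen's inequality and $(N/p)^p\le1/\epsilon$, we get
\begin{equation}
 \av{R^2}_J\le9\sum_{j\le k}j\Big(\frac{ej}2\Big)^{2p}\Big(\frac{2eN}{pj}\Big)^{p/2}
 \le9k^2\big(4.4\,k^{3/2}\big)^p\epsilon^{-1/2}.
\end{equation}
Finally $\tr V^\dagger V\le\cJ^2\epsilon(ek/2)^pR^2$, and
$9k^2\le(3k)^{p/2}$. This gives the stated bound on $V$ and proves
theorem~\ref{thm:single}.

The other description of a realization suggested in \cite{BBNR} is the
ensemble conditioned on the first fluctuation parameters. The conditional
expectation given the invariants of degree at most $k$ is the best $L^2$
approximation by a function of them. It therefore obeys \eqref{eq:single} as
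well.

\section{Light Fields and Hermiticity}\label{sec:nogo}

\subsection{Fields of length one are necessary}

We construct a correlator that vanishes when there are too few vectors. The
idea of detecting the number of flavors by antisymmetrization comes from the
theory of vertex models \cite{DGLRS}.

Suppose that $r<\lfloor k/4\rfloor$ and put $s=r+1$, so $4s\le k$. Choose sites
$i_1,\dots,i_s,j_1,\dots,j_s$ and sets $K_1,\dots,K_s,K'_1,\dots,K'_s$ of size
$p-1$, all mutually disjoint. There is room for them by \eqref{eq:range}. Write
$T_{iK}$ for the component with first index $i$ and remaining indices $K$.
Define
\begin{equation}
 f(T)=\det\big(T_{i_aK_b}\big)_{a,b=1}^s\,
 \det\big(T_{i_aK'_b}\big)_{a,b=1}^s\,\prod_{b=1}^sT_{j_bK_b}T_{j_bK'_b},
\end{equation}
and let $\tilde f(T)$ be the average of $f(OT)$ over $O\in O(N)$. This is a
real invariant polynomial, homogeneous of degree $4s$.

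Insert \eqref{eq:field}, expand, and average over the Gaussian tensors with
everything else fixed. Consider a component of a Gaussian tensor that carries
one of the indices $i_a$ or $j_b$. It has length at least two, so it also
carries an index from one of the sets $K$ or $K'$. In any monomial of $f$,
these two indices occur together in only one factor $T$. That Gaussian
component therefore occurs exactly once, and the term averages to zero. We may
thus keep only the terms in which all the $i_a$ and $j_b$ are carried by
vectors.

This replaces $T_{i_aK_b}$ by $\sum_{c=1}^rg_c(i_a)\,t_{cb}$, where
$g_1,\dots,g_r$ are the vectors and $t_{cb}$ does not depend on $a$. The
resulting $s\times s$ matrix has rank at most $r$, so its determinant is zero.
The rotated tensor $OT$ is again of the form \eqref{eq:field}. We conclude that
$\tilde f^\eff(\alpha)=0$ for almost every $\alpha$.

On the other hand, $\tilde f$ is not the zero polynomial. To see this, take
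$T=\sum_{c=1}^sg_c\wedge g'_c$, with independent Gaussian vectors $g_c$ and
Gaussian tensors $g'_c$ of length $p-1$. Its law is invariant, so
$\av{\tilde f(T)}=\av{f(T)}$. As above, we may replace $T_{iK}$ by
$\sum_cg_c(i)g'_c(K)$. Averaging over the $g'_c$ then gives
\begin{equation}
 \av{f(T)}=\av{\Big[\det\Big(\sum_{c=1}^sg_c(i_a)g_c(j_b)\Big)_{a,b=1}^s\Big]^2}>0 .
\end{equation}
Hence the two-boundary correlator $\langle\tilde f(J)^2\rangle_J$, of total
degree $8s\le2k$, is positive in the SYK model and zero in the field model.
This proves theorem~\ref{thm:nogo}(a).

\subsection{The effective Hamiltonian cannot be Hermitian}

Let $Q(T)=\sum_IT_I^2$. In the SYK model it makes no difference whether two
factors of $Q$ are placed on one boundary or on two. In a Hermitian field model
the difference is a variance:
\begin{equation}\label{eq:var}
 \av{(Q^2)^\eff}_\alpha-\av{(Q^\eff)^2}_\alpha
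 =\av{\operatorname{Var}\big(Q(T)\,|\,\alpha\big)}_\alpha .
\end{equation}
Exactness at order two forces it to vanish. Fix $\alpha$, the coefficients and
the vectors. Almost surely $Q(T)$ is then constant as a polynomial in the
Gaussian tensors. Each real polynomial $T_I$ is therefore bounded, and hence
constant. Setting the Gaussian tensors to zero, we see that $T$ is built from
the $r$ vectors alone.

Suppose that $r<N$. The positive matrix $S_{ij}=\sum_{|K|=p-1}T_{iK}T_{jK}$
then has rank at most $N-1$, so
\begin{equation}\label{eq:rank}
 (N-1)\Tr S^2\ge(\Tr S)^2 .
\end{equation}
Both sides are invariants of degree four, so by exactness the inequality also
holds for their SYK averages. Let $d=\binom{N-1}{p-1}$. For Gaussian couplings
$\av{S_{ii}}=d$, $\av{S_{ii}^2}=d^2+2d$, and $\av{S_{ij}^2}\le d$ for $i\ne j$.
Thus
\begin{equation}
 \av{\Tr S^2}_J\le Nd^2+N(N+1)d,\qquad\av{(\Tr S)^2}_J\ge N^2d^2 .
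\end{equation}
With \eqref{eq:rank} this gives $d\le N^2-1$. But \eqref{eq:range} implies
$N\ge12p\ge48$, and so $d\ge\binom{N-1}3>N^2$. This contradiction proves
theorem~\ref{thm:nogo}(b).

The mismatch is large for models that keep the SYK background. Suppose that
$T=hJ'+T'$, with $h$ and $T'$ real and independent of the standard Gaussian
$J'$. Given $h$ and $T'$, the variance of $Q$ is
$2h^4/\epsilon+4h^2Q(T')$. So \eqref{eq:var} is at least $2\av{h^4}/\epsilon$.
For $h\approx1$ this is the whole of the leading connected correlator,
$\operatorname{Var}Q(J)=2/\epsilon$. The imaginary couplings in
\eqref{eq:Heff} cancel this contribution.

\section{Discussion}\label{sec:disc}

We have shown that, for singlet observables in the range $\delta_n\le1$, the
non-geometric wormholes of the SYK model come from a boundary interaction among
a few fermions with Gaussian couplings. At fixed $p$, order $k$ needs only
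$\binom{pk}p=O(k^p)$ shared parameters, and the number of fields is optimal up
to a factor depending on $p$. The tower of lighter and lighter fields in
\cite{BBNR} reaches its lowest member at the fourth order, and from then on
only the number of flavors has to grow. No fields of intermediate length are
required, even in the double scaled limit.

Several questions remain. At fixed $p$ our bounds stop at
$L\approx N^{(p-2)/4}$, whereas the leading connected term becomes of order one
only at $L\approx N^{(p-2)/2}$. We expect the description to persist between
these scales. A proof would have to use the decay of correlators, which
lemma~\ref{lem:chain} ignores.

The errors are measured against partition functions at real temperature, and
the constant in $e^{-cN}$ is small. Our results therefore say nothing about the
ramp or about individual energy levels. We have also not treated random probe
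operators whose couplings are shared between boundaries.

Finally, theorem~\ref{thm:nogo} uses correlators with fermion insertions. We do
not know whether a Hermitian model can match the partition functions alone to
all orders. A bulk description of the form \eqref{eq:field} that matches all
singlet moments with fewer than $N$ fields of length one must have complex
boundary couplings.

\end{document}
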